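# Exact Quasinormality: A Sign Characterization of Error Bounds for Nonlinear Programs and of Stable Error Bounds for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the local error bound property of finitely many continuously differentiable equalities and inequalities is decided by signs. It fails at a feasible point if and only if, for some abnormal multiplier, there are arbitrarily close points that violate each constraint with a non-zero multiplier, with the sign of that multiplier, and satisfy all the others. We call the absence of such points exact quasinormality.

For Mathematical Programs with Equilibrium Constraints (MPECs), the corresponding condition, MPEC-EQN, is equivalent to a stable error bound, one that persists when bi-active pairs are replaced by either of their equations. Under strict complementarity this is the ordinary error bound. Without strict complementarity, signs and gradients cannot decide the ordinary error bound in general.

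MPEC-EQN has the local preservation property and is strictly weaker than MPEC-CRSC and MPEC-quasinormality. Conversely, a nonlinear program has an error bound exactly when an explicit complementarity system, which always satisfies MPEC-CRSC, reproduces its feasible set locally. We also characterize Robinson stability of parametric nonlinear programs and sharpen the enhanced Fritz John conditions.

## 1 Introduction

The error bound property says that, near a feasible point $x^*$, the distance to the feasible set is at most a multiple of the constraint violation. It provides multipliers, exact penalties and sensitivity estimates [1]. It is especially useful for MPECs, where the classical constraint qualifications (CQs) are not available [2, 3].

For nonlinear programs (NLPs), it holds for linear constraints [4] and under the Mangasarian–Fromovitz CQ [5]. It also holds under Relaxed Constant Positive Linear Dependence (RCPLD) [6], Constant Rank of the Subspace Component (CRSC) [7, 8] and quasinormality [9, 10, 11]. These conditions have MPEC versions [12, 13, 14]. Ramos [15] introduced MPEC-CRSC, proved its local preservation, and derived the error bound from it under strict complementarity. Xu and Ye [16] observe that the results based on MPEC-RCPLD also need additional assumptions.

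All these CQs are qualitative, since they involve only ranks and signs, and none of them is necessary. The known characterizations of the error bound are quantitative. They require slopes or subgradients to stay away from zero [17, 18], or multipliers to stay bounded [15, Proposition 5.1].

In this paper we give a qualitative condition that is also necessary. For a system $g(x)\le 0$ of $C^1$ inequalities, all active at $x^*$, the result reads as follows.

> The error bound property fails at $x^*$ if and only if there is $\mu\ge0$, $\mu\neq0$, with $\sum_j\mu_j\nabla g_j(x^*)=0$, such that $\{j: g_j(x)>0\}=\{j:\mu_j>0\}$ at points $x$ arbitrarily close to $x^*$.

Thus the property depends only on two finite sets: the sign vectors of the linear relations among the gradients at $x^*$, and the sign vectors that the constraints take near $x^*$. For MPECs, the same test characterizes the stable error bound of Definition 2.1 (Theorem 3.4). Example 3.1 shows that no such test exists for the ordinary error bound when bi-active pairs are allowed.

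The closest earlier work concerns quasinormality, which goes back to Hestenes [9] and imposes nothing on constraints with a zero multiplier. The informative multipliers of Bertsekas and Ozdaglar [10] and the relaxed quasinormality of Andreani, Haeser, Schuverdt and Secchin [19] require those constraints to be violated by amounts of smaller order than the others. For NLPs, relaxed quasinormality is equivalent to a Polyak–Łojasiewicz inequality, and hence to the error bound [20]. Our main step removes the comparison of rates. After a negligible displacement, every violation of smaller order either disappears or is absorbed into the multiplier (Lemma 3.3).

Section 2 fixes the notation. Section 3 introduces MPEC-EQN and proves the characterization. Section 4 compares it with older conditions, and Section 5 gives applications. Conclusions are in Section 6, and the longer proofs are in the appendix.

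## 2 Preliminaries and basic assumptions

Norms are Euclidean and $\mathbb B(x,r)$ is a closed ball. For a vector $z$ and an index set $S$, we write $z_S$ for the subvector indexed by $S$, and $z^S$ for $z$ with its components in $S$ replaced by zero. The positive part of $z$ is $z^+$. The limiting normal cone [21] to $\Lambda$ at $z$ is $N_\Lambda(z)$.

We study the problem
$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le H_i(x)\perp G_i(x)\ge0\ \ (i=1,\dots,m), \tag{1}
$$
where $x\in\mathbb R^n$, $g$ and $h$ have $p$ and $q$ components, and all data are $C^1$. NLPs are the case $m=0$. Let $\Omega$ be the feasible set and fix $x^*\in\Omega$. Put
$$
\begin{aligned}
A&=\{j:g_j(x^*)=0\}, & \mathcal I&=\{i:H_i(x^*)=0<G_i(x^*)\},\\
\mathcal J&=\{i:H_i(x^*)=0=G_i(x^*)\}, & \mathcal K&=\{i:H_i(x^*)>0=G_i(x^*)\}.
\end{aligned}
$$
The pairs in $\mathcal J$ are *bi-active*, and *strict complementarity* means $\mathcal J=\emptyset$. With $\mathcal C=\{c\in\mathbb R^2_-:c_1c_2=0\}$, define
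$$
F=\big(g_A,\ h,\ -H_{\mathcal I},\ -G_{\mathcal K},\ (-H_i,-G_i)_{i\in\mathcal J}\big),\qquad
\Lambda=\mathbb R_-^{|A|}\times\{0\}^{q+|\mathcal I|+|\mathcal K|}\times\mathcal C^{|\mathcal J|}\subset\mathbb R^N .
$$
Then $F(x^*)=0$. Near $x^*$, the set $\Omega$ is given by $F(x)\in\Lambda$, and $\operatorname{dist}(F(x),\Lambda)$ is the usual residual of (1). We call the components of $g_A$ *inequalities*, and those of $h$, $-H_{\mathcal I}$ and $-G_{\mathcal K}$ *equalities*. The Jacobian $\nabla F(x^*)$ is denoted by $M$.

A vector $\gamma$ belongs to $N_\Lambda(0)$ if and only if it obeys the following *sign rule*: its components for inequalities are non-negative, and its components $(u_i,v_i)$ for $i\in\mathcal J$ satisfy $u_iv_i=0$ or $u_i,v_i>0$. The point $x^*$ is *M-stationary* if $\nabla f(x^*)+M^\top\gamma=0$ for some such $\gamma$. An *abnormal multiplier* is a non-zero element of $N_\Lambda(0)\cap\ker M^\top$.

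For disjoint $\alpha,\beta\subset\mathcal J$, let $\Lambda_{\alpha,\beta}$ be obtained from $\Lambda$ by replacing the $i$-th factor $\mathcal C$ with $\{0\}\times\mathbb R$ for $i\in\alpha$, and with $\mathbb R\times\{0\}$ for $i\in\beta$. These pairs become the equations $H_i=0$ and $G_i=0$, respectively. Note that $\Lambda_{\emptyset,\emptyset}=\Lambda$.

**Definition 2.1.** Let $\Gamma$ be a closed set containing $0$. The system $F(x)\in\Gamma$ has an *error bound* at $x^*$ if there is $L>0$ such that
$$
\operatorname{dist}(x,F^{-1}(\Gamma))\le L\operatorname{dist}(F(x),\Gamma)\quad\text{for all }x\text{ near }x^*. \tag{2}
$$
Problem (1) has the *error bound property* at $x^*$ if this holds for $\Gamma=\Lambda$. It has the *stable error bound property* if this holds for every $\Gamma=\Lambda_{\alpha,\beta}$.

Adding a positive constant to $G_i$ keeps $x^*$ feasible and locally turns a bi-active pair into $H_i=0$, and symmetrically for $H_i$. Stability means that the error bound survives all such perturbations. If $\mathcal J=\emptyset$, the two properties coincide.

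We now recall the CQs to be compared. Let $A_-$ consist of the $j\in A$ for which $-\nabla g_j(x^*)$ is a combination of the gradients at $x^*$ of the equalities and inequalities, with non-negative coefficients for the latter. Let $D$ index the equalities and the inequalities in $A_-$. Choose $B\subset D$ so that $\{\nabla F_i(x^*)\}_{i\in B}$ is a basis of the span of $\{\nabla F_i(x^*)\}_{i\in D}$.

**Definition 2.2.**

a) *MPEC-CRSC* [15] holds at $x^*$ if the following two conditions hold.

- (H1) The family $\{\nabla F_i(x)\}_{i\in D}$ has constant rank near $x^*$.
- (H2) Let $C$ be disjoint from $D$. Suppose that some non-zero $\gamma\in\ker M^\top$ is supported in $B\cup C$ and obeys the sign rule outside $D$. Then $\{\nabla F_i(x)\}_{i\in B\cup C}$ is linearly dependent for all $x$ near $x^*$.

b) *MPEC-quasinormality* (the generalized version of [12]) holds at $x^*$ if there are no abnormal multiplier $\gamma$ and sequence $x^k\to x^*$ with $\gamma_iF_i(x^k)>0$ whenever $\gamma_i\ne0$.

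MPEC-RCPLD implies MPEC-CRSC [15, Theorem 4.1].

## 3 A New Constraint Qualification and the Error Bound Property

**Definition 3.1.** *MPEC-Exact Quasinormality* (MPEC-EQN) holds at $x^*$ if there are no abnormal multiplier $\gamma$ and sequence $x^k\to x^*$ such that, for all $k$:

- (E1) $\gamma_iF_i(x^k)>0$ whenever $\gamma_i\neq0$;
- (E2) $x^k$ satisfies every equality and inequality whose multiplier is zero, and $H_i(x^k)G_i(x^k)=0$ for every $i\in\mathcal J$ with $u_i=v_i=0$.

Condition (E2) requires exact solutions of a subsystem about which nothing is assumed. To produce them by induction, we work with a larger class of sets.

**Definition 3.2.** A non-empty set $\Gamma\subset\mathbb R^N$ is a *sign set* if, together with any $z$, it contains every $z'$ such that $z_i'=0$ or $z_i'z_i>0$ for each $i$.

An index set $S$ is a *correction set* of $z\in\mathbb R^N$ if $z^S\in\Gamma$. A vector $\gamma$ *marks* $z$, relative to $\Gamma$, if $\operatorname{supp}\gamma$ is an inclusion-minimal correction set of $z$ and $\gamma_iz_i>0$ for all $i\in\operatorname{supp}\gamma$.

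Every $\Lambda_{\alpha,\beta}$ is a sign set. Supersets of correction sets are correction sets, so minimality can be checked by removing one index at a time. The zero vector marks $z$ if and only if $z\in\Gamma$.

A sign set is a finite union of boxes with factors $\{0\}$, $\mathbb R_+$ or $\mathbb R_-$. Hence it is closed, and every projection of $z$ onto it has the form $z^S$.

**Lemma 3.1.** *Let $\Gamma=\Lambda_{\alpha,\beta}$.*

*a) If $\gamma$ marks $z$, then $\gamma\in N_\Lambda(0)$, and each block of $z$ on which $\gamma$ vanishes lies in the corresponding factor of $\Gamma$.*

*b) If $x^k\to x^*$ and each $F(x^k)$ is marked by a non-zero $\gamma^k\in\ker M^\top$, then MPEC-EQN fails at $x^*$.*

*Proof.* Minimal correction sets are formed block by block, and a block contributes no index exactly when it lies in its factor. A factor $\mathbb R_-$ can contribute only a positive component. A factor $\{0\}\times\mathbb R$ or $\mathbb R\times\{0\}$ contributes at most one component. A block outside $\mathcal C$ contributes its positive components if it has any, and one of its two negative components otherwise. This proves a).

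For b), pass to a subsequence on which the sign vector of $\gamma^k$ is constant. A single $\gamma$ then marks all $F(x^k)$. By a), it is an abnormal multiplier satisfying (E1) and (E2). □

The next theorem is the main tool, and it assumes no CQ. Within a distance proportional to the residual, there is either a solution or a point marked by a non-zero linear relation among the rows of $M$.

**Theorem 3.2.** *For every sign set $\Gamma\subset\mathbb R^N$ and every $M\in\mathbb R^{N\times n}$ there is $L>0$ with the following property. Let $\Phi$ be a mapping into $\mathbb R^N$, let $x\in\mathbb R^n$, and put $\rho=\operatorname{dist}(\Phi(x),\Gamma)$. Suppose that $\Phi$ is $C^1$ around $\mathbb B(x,L\rho)$ and $\|\nabla\Phi-M\|\le1/L$ on this ball. Then there are $\hat x\in\mathbb B(x,L\rho)$ and $\gamma\in\ker M^\top$ such that*
$$
\gamma\text{ marks }\Phi(\hat x)\qquad\text{and}\qquad\|\Phi(\hat x)_{\operatorname{supp}\gamma}\|\le L\rho .
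$$

It is proved in the appendix, by a joint induction with the following lemma.

**Lemma 3.3.** *Let $\Gamma\subset\mathbb R^N$ be a sign set and $M\in\mathbb R^{N\times n}$. Suppose that $\rho_k=\operatorname{dist}(\Phi_k(x^k),\Gamma)>0$, that $\Phi_k$ is $C^1$ around $\mathbb B(x^k,\rho_k)$, and that the supremum of $\|\nabla\Phi_k-M\|$ on this ball tends to zero. Let $y^k$ be a projection of $\Phi_k(x^k)$ onto $\Gamma$, and assume that*
$$
(\Phi_k(x^k)-y^k)/\rho_k\to\gamma .
$$
*Then, for large $k$, there are $\hat x^k=x^k+o(\rho_k)$ and $\delta^k\in\ker M^\top$, with support disjoint from that of $\gamma$, such that*
$$
\gamma+\delta^k\text{ marks }\Phi_k(\hat x^k)\qquad\text{and}\qquad\|\Phi_k(\hat x^k)_{\operatorname{supp}(\gamma+\delta^k)}\|\le2\rho_k .
$$

We can now prove the main result.

**Theorem 3.4.** *MPEC-EQN holds at $x^*$ if and only if problem (1) has the stable error bound property at $x^*$. In that case, the constant in (2) can be chosen to depend only on $M$ and $\Lambda$.*

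*Proof.* Assume MPEC-EQN. Fix $\Gamma=\Lambda_{\alpha,\beta}$ and take $L$ from Theorem 3.2. Suppose that (2) fails with this $L$ along a sequence $x^k\to x^*$, and put $\rho_k=\operatorname{dist}(F(x^k),\Gamma)$. The balls $\mathbb B(x^k,L\rho_k)$ shrink to $x^*$ and do not meet $F^{-1}(\Gamma)$. For large $k$, Theorem 3.2 gives a point $\hat x^k$ in the $k$-th ball and $\gamma^k\in\ker M^\top$ that marks $F(\hat x^k)$. Since $F(\hat x^k)\notin\Gamma$, we have $\gamma^k\ne0$. This contradicts Lemma 3.1 b).

Conversely, let an abnormal multiplier $\gamma$ and a sequence $x^k\to x^*$ satisfy (E1) and (E2). We may assume that the sign vector of $F(x^k)$ is constant. Put
$$
\alpha=\{i\in\mathcal J: v_i=0,\text{ and either }u_i\ne0\text{ or }H_i(x^k)=0\},\qquad
\beta=\{i\in\mathcal J\setminus\alpha:u_i=0\},
$$
and let $\Gamma=\Lambda_{\alpha,\beta}$. The remaining bi-active pairs have $u_i,v_i>0$. Therefore $\langle\gamma,w\rangle\le0$ for all $w\in\Gamma$.

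Let $S=\operatorname{supp}\gamma$ and $r_k=\|F(x^k)_S\|>0$. By (E2) we have $F(x^k)^S\in\Gamma$, so $\operatorname{dist}(F(x^k),\Gamma)\le r_k$. If (2) held, there would be points $w^k\to x^*$ with $F(w^k)\in\Gamma$ and $\|w^k-x^k\|\le Lr_k$. The gradient of $\langle\gamma,F(\cdot)\rangle$ vanishes at $x^*$. With (E1), this gives
$$
\Big(\min_{i\in S}|\gamma_i|\Big)r_k\le\langle\gamma,F(x^k)\rangle\le\langle\gamma,F(x^k)-F(w^k)\rangle=o(r_k), \tag{3}
$$
which is impossible. □

**Corollary 3.5.** *For NLPs, and for MPECs under strict complementarity, the error bound property at $x^*$ is equivalent to MPEC-EQN.*

For inequality systems, this is the statement displayed in the introduction.

*Remark 1.* The first half of the proof applies to any sign set $\Gamma$. It shows that $F(x)\in\Gamma$ has an error bound whenever no value $F(x)$, with $x$ near $x^*$, is marked by a non-zero element of $\ker M^\top$. This sufficient condition also covers vanishing and switching constraints.

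**Theorem 3.6.** *MPEC-EQN has the local preservation property: if it holds at $x^*$, then it holds at every feasible point near $x^*$.*

*Proof.* Let $\tilde x\in\Omega$ be close to $x^*$, and consider one of the systems that Definition 2.1 associates with $\tilde x$. Add to its set $\alpha$ the $i\in\mathcal J$ with $G_i(\tilde x)>0$, and to its set $\beta$ the $i\in\mathcal J$ with $H_i(\tilde x)>0$. The resulting system associated with $x^*$ has the same solutions and the same residual near $\tilde x$. Its error bound holds on a neighborhood of $x^*$, and hence near $\tilde x$. Now apply Theorem 3.4 at $\tilde x$. □

When there are bi-active pairs, stability cannot be dropped from Theorem 3.4, and no other sign test would allow it.

**Example 3.1.** In $\mathbb R^2$, take $x^*=0$ and $b\in\{2,4\}$, and consider
$$
x_2-x_1^2\le0,\qquad 0\le x_1^b\perp x_2\ge0 .
$$
The two systems have the same gradients at $x^*$, the same signs at every point, and the same feasible set $\{x_2=0\}$. The residual is equivalent to
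$$
(x_2-x_1^2)^++|\min\{x_1^b,x_2\}|.
$$
For $b=2$ this equals $|x_2|$, so the error bound property holds. For $b=4$ it equals $s^4$ at $(s,s^2)$ for small $s$, while the distance is $s^2$, so the property fails.

## 4 Relationship between old and new MPEC-CQs

### 4.1 MPEC-CRSC, MPEC-quasinormality and MPEC-EQN

**Theorem 4.1.** *Each of MPEC-quasinormality and MPEC-CRSC implies MPEC-EQN.*

The first implication follows from the definitions, and the second is proved in the appendix. As a by-product, strict complementarity can be removed from [15, Theorem 5.3].

**Corollary 4.2.** *MPEC-CRSC, and hence MPEC-RCPLD, implies the stable error bound property.*

Both implications in Theorem 4.1 are strict, already for $m=0$.

**Example 4.1.** Let $\psi$ be $C^1$ with $\psi(0)=\psi'(0)=0$. At $x^*=0\in\mathbb R^2$, consider
$$
g_1=x_1,\qquad g_2=x_2,\qquad g_3=\psi(x_1)-x_2 .
$$
The abnormal multipliers are $(0,s,s)$ with $s>0$. Conditions (E1) and (E2) say that $x_1\le0$ and $0<x_2<\psi(x_1)$. Hence the error bound holds if and only if $\psi\le0$ on a left neighborhood of zero.

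This is the case for $\psi(s)=s^3$. However, quasinormality fails along $(s,s^3/2)$ as $s\downarrow0$. CRSC also fails, because $A_-=\{2,3\}$ and $\{\nabla g_2,\nabla g_3\}$ has rank one at $x^*$ but rank two when $x_1\ne0$.

### 4.2 A converse after reformulation

Although CRSC is not necessary for the error bound of an NLP, its MPEC version captures that property exactly once auxiliary variables are allowed.

Let $m=0$ and write each equality as two inequalities, so that $\Lambda=\mathbb R^N_-$. Consider the following system in $(x,a)\in\mathbb R^n\times\mathbb R^N$:
$$
M^\top a=0,\qquad 0\le a_j\perp a_j-F_j(x)\ge0\quad(j=1,\dots,N). \tag{4}
$$

**Theorem 4.3.** *System (4) always satisfies MPEC-CRSC at $(x^*,0)$. Moreover, the following assertions are equivalent.*

1. *The NLP has the error bound property at $x^*$.*
2. *Every $x$ near $x^*$ with $M^\top F(x)^+=0$ is feasible.*
3. *The solution set of (4) coincides with $\Omega\times\{0\}$ near $(x^*,0)$.*

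*Proof.* System (4) has only linear equalities and bi-active pairs, so (H1) holds. A relation as in (H2), with multipliers $(\lambda,u,v)$, reads
$$
M^\top v=0,\qquad M\lambda=u+v,\qquad u_jv_j\ge0\ \text{ for all }j.
$$
Then $0=\langle\lambda,M^\top v\rangle=\langle u+v,v\rangle\ge\|v\|^2$, so $v=0$. The relation therefore involves only constant gradients and remains valid at every point. This proves (H2).

The complementarity conditions in (4) say that $a=F(x)^+$, so assertions 2 and 3 are equivalent. Since $F(x)^+$ marks $F(x)$, assertion 1 implies assertion 2 by Corollary 3.5 and Lemma 3.1 b).

Finally, (4) has an error bound by Corollary 4.2. Apply it at the point $(x,F(x)^+)$. Under assertion 3, we obtain
$$
\operatorname{dist}(x,\Omega)\le L\|M^\top F(x)^+\|\le L\|M\|\,\|F(x)^+\|
$$
for $x$ near $x^*$, which is assertion 1. □

## 5 Applications of MPEC-EQN

### 5.1 Invariance of the error bound

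An error bound compares distances with function values, and a change of variables that is merely continuous can distort both. Nevertheless, we have the following result.

**Theorem 5.1.** *Consider two problems of the form (1), with data $(F,x^*,M)$ and $(\tilde F,\tilde x^*,\tilde M)$ and the same set $\Lambda$. The numbers of variables may differ. Suppose that:*

1. *each abnormal multiplier of the second problem has the sign vector of an abnormal multiplier of the first;*
2. *each sign vector taken by $\tilde F$ arbitrarily near $\tilde x^*$ is taken by $F$ arbitrarily near $x^*$.*

*If the first problem has the stable error bound property, then so does the second. For NLPs, the same holds for the ordinary error bound property.*

*Proof.* Conditions (E1) and (E2) involve only the sign vectors of $\gamma$ and $F(x^k)$. Apply Theorem 3.4. □

The second hypothesis holds, for example, if $\tilde F$ has the same signs as $F\circ\varphi$, where $\varphi$ is continuous and $\varphi(\tilde x^*)=x^*$.

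### 5.2 Parametric systems

Let the constraints depend on a parameter $t$ in a metric space. Assume that they and their derivatives in $x$ are jointly continuous, and that $x^*$ is feasible for $t^*$. Form $F(x,t)$ and $\Lambda$ from the index sets at $(x^*,t^*)$, and put $M=\nabla_xF(x^*,t^*)$.

The system $F(x,t)\in\Gamma$ is *Robinson stable* [22] at $(x^*,t^*)$ if, for some $L$,
$$
\operatorname{dist}\big(x,\{w:F(w,t)\in\Gamma\}\big)\le L\operatorname{dist}(F(x,t),\Gamma)\quad\text{for all }(x,t)\text{ near }(x^*,t^*).
$$

**Theorem 5.2.** *All the systems $F(x,t)\in\Lambda_{\alpha,\beta}$ are Robinson stable at $(x^*,t^*)$ if and only if there are no abnormal multiplier and sequence $(x^k,t^k)\to(x^*,t^*)$ satisfying (E1) and (E2). For NLPs, and under strict complementarity, this condition is thus equivalent to Robinson stability of the original system.*

*Proof.* Repeat the proof of Theorem 3.4 with $F(\cdot,t^k)$ in place of $F$ at the $k$-th term. In the first half, the constant of Theorem 3.2 does not depend on the mapping, and joint continuity gives $\|\nabla_xF(\cdot,t^k)-M\|\le1/L$ on the shrinking balls. In the second half, joint continuity gives the last estimate in (3). □

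Solvability of the perturbed systems is not assumed here. It follows from the sign condition.

### 5.3 Multipliers that identify the violated constraints

In the enhanced Fritz John conditions of [10, 12], constraints with a zero multiplier may still be violated along the improving sequence. Lemma 3.3 allows us to satisfy all of them. The penalty argument below is the one used in those papers.

**Theorem 5.3.** *Let $x^*$ be a local minimizer of (1) with $\nabla f(x^*)\neq0$. Then there are $\lambda_0\ge0$, a non-zero $\gamma\in N_\Lambda(0)$ and a sequence $\hat x^k\to x^*$ such that:*

1. *$\lambda_0\nabla f(x^*)+M^\top\gamma=0$;*
2. *$f(\hat x^k)<f(x^*)$, and $\gamma_iF_i(\hat x^k)>0$ whenever $\gamma_i\ne0$;*
3. *$\hat x^k$ satisfies every equality, inequality and complementarity constraint whose multipliers vanish.*

*Under MPEC-EQN we have $\lambda_0>0$. Consequently, MPEC-EQN is a CQ for M-stationarity.*

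*Proof.* Let $x^k$ minimize
$$
f(x)+\tfrac k2\operatorname{dist}(F(x),\Lambda)^2+\tfrac12\|x-x^*\|^2
$$
over a small ball around $x^*$, and put $\rho_k=\operatorname{dist}(F(x^k),\Lambda)$. Comparison with $x^*$ gives
$$
f(x^k)+\tfrac k2\rho_k^2+\tfrac12\|x^k-x^*\|^2\le f(x^*). \tag{5}
$$
Every limit point is therefore feasible, and local minimality forces $x^k\to x^*$.

Let $y^k$ be a projection of $F(x^k)$ onto $\Lambda$. The point $x^k$ remains a minimizer if the distance is replaced by $\|F(x)-y^k\|$. Hence, for large $k$,
$$
\nabla f(x^k)+k\nabla F(x^k)^\top(F(x^k)-y^k)+x^k-x^*=0 .
$$
Since $\nabla f(x^*)\ne0$, there is $c>0$ with $k\rho_k\ge c$ for large $k$. Along a subsequence, $1/(k\rho_k)\to\lambda_0$ and $(F(x^k)-y^k)/\rho_k\to\bar\gamma$. Then $\|\bar\gamma\|=1$ and $\lambda_0\nabla f(x^*)+M^\top\bar\gamma=0$.

Apply Lemma 3.3 with $\Phi_k=F$. After passing to a subsequence on which the signs of $\delta^k$ are constant, we may take $\delta^k=\delta$. The vector $\gamma=\bar\gamma+\delta$ is non-zero, satisfies assertion 1 and marks every $F(\hat x^k)$. Lemma 3.1 a) gives $\gamma\in N_\Lambda(0)$ and assertion 3. By (5),
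$$
f(\hat x^k)\le f(x^k)+o(\rho_k)\le f(x^*)-\tfrac c2\rho_k+o(\rho_k)<f(x^*)
$$
for large $k$, which completes assertion 2.

If $\lambda_0=0$, then $\gamma$ and $\hat x^k$ violate MPEC-EQN. Finally, a feasible point with $\nabla f(x^*)=0$ is trivially M-stationary. □

## 6 Conclusions

For $C^1$ nonlinear programs, the error bound property and Robinson stability are determined by sign vectors alone. For MPECs, the same is true of the stable error bound. It is false for the ordinary error bound once bi-active pairs are present.

The resulting CQ is locally preserved and is implied by both MPEC-CRSC and MPEC-quasinormality. For NLPs, it is equivalent to the local exactness of a reformulation that satisfies MPEC-CRSC. We make no claim of computational efficiency: there may be exponentially many sign vectors, and it may be hard to decide whether a given one occurs near $x^*$.

## Appendix

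**Proof of Theorem 3.2 and Lemma 3.3.** We use induction on $N$. For $N=0$ the theorem is trivial. Let $N\ge1$ and assume the theorem in all smaller dimensions. We first prove the lemma in dimension $N$, and then the theorem.

*The lemma.* Since $\|\gamma\|=1$, the set $S=\operatorname{supp}\gamma$ is not empty. Let $T$ be its complement. A projection is obtained by replacing some components with zero, so $y^k_S=0$ for large $k$. Define the sign set
$$
\Gamma'=\{w\in\mathbb R^T:(0_S,w)\in\Gamma\}.
$$
It contains $y^k_T$, and therefore
$$
\sigma_k:=\operatorname{dist}(\Phi_k(x^k)_T,\Gamma')\le\|(\Phi_k(x^k)-y^k)_T\|=o(\rho_k).
$$

Let $L'$ be the constant given by the induction hypothesis for $\Gamma'$ and the rows of $M$ indexed by $T$. For large $k$ we have $L'\sigma_k\le\rho_k$, and the required bound on the derivative holds on $\mathbb B(x^k,L'\sigma_k)$. We obtain a point $\hat x^k$ in this ball and a vector that marks $\Phi_k(\hat x^k)_T$ relative to $\Gamma'$. Extend this vector by zero on $S$ to get $\delta^k\in\ker M^\top$.

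Put $z^k=\Phi_k(\hat x^k)$ and $S_k=\operatorname{supp}\delta^k$. The derivatives are uniformly bounded, so $z^k=\Phi_k(x^k)+o(\rho_k)$. Together with the induction hypothesis, this gives
$$
\frac{z^k_S}{\rho_k}\to\gamma_S,\qquad
\frac{\operatorname{dist}(z^k,\Gamma)}{\rho_k}\to1,\qquad
\|z^k_{S_k}\|\le L'\sigma_k=o(\rho_k). \tag{6}
$$
For large $k$, the vectors $\gamma+\delta^k$ and $z^k$ thus have the same non-zero signs on $S\cup S_k$, and $\|z^k_{S\cup S_k}\|\le2\rho_k$. By the definition of $\Gamma'$, the set $S\cup S_k$ is a correction set of $z^k$.

It remains to check minimality. No index of $S_k$ can be removed, because $S_k$ is minimal relative to $\Gamma'$. Suppose that some $i\in S$ could be removed for infinitely many $k$. For those $k$,
$$
\operatorname{dist}(z^k,\Gamma)^2\le\|z^k_{S\setminus\{i\}}\|^2+\|z^k_{S_k}\|^2=(1-\gamma_i^2+o(1))\rho_k^2,
$$
contrary to (6). Hence $\gamma+\delta^k$ marks $z^k$ for large $k$.

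*The theorem.* Suppose that it fails for $\Gamma$ and $M$. For every $k\ge2$, take a counterexample to the constant $L=k^2$, consisting of a mapping $\Phi_k$ and a point $a^k$. Put
$$
d_k(x)=\operatorname{dist}(\Phi_k(x),\Gamma),\qquad r_k=d_k(a^k),\qquad U_k=\mathbb B(a^k,k^2r_k).
$$
The function $d_k$ is positive on $U_k$, since a zero would satisfy the conclusion with $\gamma=0$.

We use the variational argument familiar from slope criteria [17]. Let $x^k$ minimize $d_k(x)+\|x-a^k\|/k$ over $U_k$, and put $\rho_k=d_k(x^k)$. Comparison with $a^k$ gives
$$
0<\rho_k\le r_k,\qquad\|x^k-a^k\|\le kr_k.
$$
In particular, $\mathbb B(x^k,\rho_k)\subset U_k$.

Let $y^k$ be a projection of $\Phi_k(x^k)$ onto $\Gamma$. For $x\in U_k$,
$$
\|\Phi_k(x)-y^k\|\ge d_k(x)\ge\rho_k-\|x-x^k\|/k,
$$
with equality at $x^k$. The unit vectors $\gamma^k=(\Phi_k(x^k)-y^k)/\rho_k$ therefore satisfy $\|\nabla\Phi_k(x^k)^\top\gamma^k\|\le1/k$. Along a subsequence, they converge to some $\gamma\in\ker M^\top$.

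The lemma now gives, for large $k$, a point $\hat x^k\in U_k$ and a vector $\gamma+\delta^k\in\ker M^\top$ that marks $\Phi_k(\hat x^k)$. The components of $\Phi_k(\hat x^k)$ on its support have norm at most $2\rho_k\le k^2r_k$. This contradicts the choice of $\Phi_k$ and $a^k$. □

**Proof of Theorem 4.1.** We use the following consequence of the constant rank theorem. If $\{\nabla F_i(x)\}_{i\in E}$ has constant rank near $x^*$, and $\delta\in\ker M^\top$ is supported in $E$, then
$$
\langle\delta,F(x)\rangle=o(\|F(x)_E\|)\quad\text{as }x\to x^*. \tag{7}
$$
Indeed, the values $F(x)_E$ lie locally on a $C^1$ manifold through the origin, and its tangent space there is orthogonal to $\delta_E$.

Assume MPEC-CRSC, and suppose that an abnormal multiplier $\gamma$ and a sequence $x^k\to x^*$ satisfy (E1) and (E2). Put
$$
z^k=F(x^k),\qquad S=\operatorname{supp}\gamma,\qquad r_k=\|z^k_S\|>0.
$$

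*Step 1: $\|z^k_D\|=O(r_k)$.* For each $j\in A_-$, the definition of $A_-$ gives a vector in $\ker M^\top$ that vanishes on the bi-active pairs, is non-negative on the inequalities, and is positive at $j$. Every inequality on which this vector is positive belongs to $A_-$. The sum $\delta$ of these vectors is thus supported in $D$ and positive on $A_-$.

By (E2), we have $|z_i^k|\le r_k$ for every equality and $z_j^k\le r_k$ for every inequality. The latter bound implies $|z_j^k|\le2r_k-z_j^k$. Using (H1) and (7), we get
$$
\sum_{j\in A_-}\delta_j|z_j^k|\le O(r_k)-\langle\delta,z^k\rangle=O(r_k)+o(\|z^k_D\|).
$$
Hence $\|z_D^k\|\le O(r_k)+o(\|z_D^k\|)$, which proves the claim.

*Step 2: decomposition into elementary relations* (cf. [23]). Let $W$ be the set of $\omega\in\ker M^\top$ such that, for each $i\notin D$, either $\omega_i=0$ or $\omega_i\gamma_i>0$. Every element of $W$ obeys the sign rule outside $D$. We show that
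$$
\langle\omega,z^k\rangle=o(r_k)\quad\text{for all }\omega\in W, \tag{8}
$$
by induction on the size of $\operatorname{supp}\omega\setminus D$. If this set is empty, (8) follows from (H1), (7) and Step 1.

Otherwise, choose $\eta\in W$ such that $C=\operatorname{supp}\eta\setminus D$ is non-empty, is contained in $\operatorname{supp}\omega$, and is minimal with these properties. By expressing the gradients indexed by $D$ in the basis $B$, we may assume that $\eta$ is supported in $B\cup C$.

We claim that every $\zeta\in\ker M^\top$ supported in $B\cup C$ is a multiple of $\eta$. If $\zeta_C=0$, then $\zeta=0$ by independence of the basis. If $\zeta_C\neq0$, choose $s$ of least absolute value such that some component of $(\eta-s\zeta)_C$ vanishes. Then $\eta-s\zeta\in W$. By minimality it vanishes on all of $C$, and hence it is zero.

The family indexed by $B\cup C$ therefore has rank $|B|+|C|-1$ at $x^*$. The rank cannot decrease nearby, and (H2) prevents it from increasing. Since $C\subset S$ and $B\subset D$, formula (7) and Step 1 give $\langle\eta,z^k\rangle=o(r_k)$.

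Now take $s=\min_{i\in C}\omega_i/\eta_i$. The vector $\omega-s\eta$ belongs to $W$ and has smaller support outside $D$. The induction hypothesis completes the proof of (8).

*Step 3.* Since $\gamma\in W$, (8) gives $\langle\gamma,z^k\rangle=o(r_k)$. But (E1) gives $\langle\gamma,z^k\rangle\ge(\min_{i\in S}|\gamma_i|)\,r_k$. This contradiction proves that MPEC-EQN holds. □
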